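# THE SAMPLE COMPLEXITY OF ZERO-ERROR SELECTIVE CLASSIFICATION UNDER NEAREST NEIGHBOR SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

Kumar and Dasgupta showed that, under $(\alpha,L)$-smoothness, an abstaining nearest neighbor rule reaches an error rate of exactly zero. We determine how many samples any rule needs to do this with probability $1-\delta$, while abstaining on at most mass $\epsilon$ of the points where it should predict. Fix $\alpha$ and a rejection threshold above $1/2$, and let $\Lambda=L^{1/\alpha}$ be large. For distributions on $\mathbb R^d$ that are smooth on their support, and $\epsilon,\delta\le1/16$, the answer is of order
$$\Lambda\Big(\log\frac\Lambda\delta+d\,\min\Big\{d+\log\frac1\epsilon,\ \log\Lambda\Big\}\Big).$$
It is attained by adding one geometric test to the nearest neighbor vote. Every $(k,k')$-rule needs order $d\Lambda\log\Lambda$ samples, and so does every rule on some metric spaces whose balls have VC dimension at most $d$.

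**1. Introduction.** A classifier that may abstain can hope never to contradict the Bayes-optimal label. This is much stronger than having a small error rate, since it covers every region of positive probability, however rare. We ask how much data such a guarantee costs.

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$, where $(\mathcal X,\rho)$ is a separable metric space and $\mathcal Y\supseteq\{0,1\}$ is countable. Write $\mu$ for the marginal on $\mathcal X$, $\eta_j(x)=P(Y=j\mid X=x)$, and $\ell(x)$ for the most likely label. Given a rejection threshold $\tau>1/2$, Kumar and Dasgupta [13] assess a classifier $g:\mathcal X\to\mathcal Y\cup\{?\}$ by three functionals:

$$\textbf{(error rate)}\quad \mathcal R_e(g)=\Pr_X[g(X)\notin\{?,\ell(X)\}],$$
$$\textbf{(type 1 abstention rate)}\quad \mathcal R_a^1(g)=\Pr_X[\eta_{\ell(X)}(X)\ge\tau,\ g(X)=?],$$
$$\textbf{(type 2 abstention rate)}\quad \mathcal R_a^2(g)=\Pr_X[\eta_{\ell(X)}(X)<\tau,\ g(X)\ne?].$$

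They study the $(k,k')$-rule, which answers only if $k'>k/2$ of the $k$ nearest training points agree. Suppose $\eta$ is $(\alpha,L)$-smooth and balls have VC dimension $d_0$, and put $\Lambda=L^{1/\alpha}$. Their Theorem 3.4, whose proof treats $\tau$ as a constant, gives $\mathcal R_e=0$ with probability $1-\delta$ from a sample of order $d_0\Lambda\log(d_0\Lambda/\delta)$. Their VC-free bounds carry an additive $\delta$ and cannot give zero. This leaves open whether the factor $d_0\log\Lambda$ belongs to the problem, to the rule, or to the proof. The answer depends on the space:

I. *Euclidean space.* For fixed $\alpha$ and $\tau$, we determine the sample complexity in $\mathbb R^d$ up to a constant factor, jointly in $d$, large $\Lambda$, and $\epsilon,\delta\le1/16$ (Theorem 3.1). In an intermediate range it is quadratic in $d$. The lower bound holds even for noiseless labels.

II. *An optimal rule.* The upper bound comes from voting only when the neighbor ball fits inside a sparsely populated annulus around a training point (Theorems 4.1 and 4.2). As $\Lambda\to\infty$ with the other parameters fixed, this saves a factor of order $d$ over every $(k,k')$-rule (Proposition 3.2).

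III. *General metric spaces.* If only the VC dimension is restricted, no rule avoids the factor $d_0\log\Lambda$. We also find the sharp dependence on $\tau-1/2$ (Theorem 5.1).

IV. *Margin rates.* Under a $\beta$-margin condition, the best type 1 rate compatible with $\mathcal R_a^2=0$ is $(d_0\log(n/d_0)/n)^{\alpha\beta/(2\alpha+1)}$, in the worst case over such spaces. This holds when the smoothness and margin constants are not too small (Theorem 5.2).

1.1. *Background and Related Work.*

1.1.0.1. Selective classification. The optimal reject rule is due to Chow [5] and the $(k,k')$-rule to Hellman [8]. Learning without errors was introduced in [16] and developed for realizable hypothesis classes in [6]. See [11] for recent minimax results in that setting. The lower bound in [13] concerns the abstention rates of the $(k,k')$-rule, whereas ours apply to all rules.

The closest predecessor of Theorem 5.2 is [15], which finds minimax rates for selecting a subset of a super-level set of a Hölder function on $\mathbb R^d$. It shows that a logarithmic factor is needed for a one-sided guarantee. Its constants depend on the dimension, and that dependence is our subject.

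1.1.0.2. Nearest neighbor classification. Our smoothness condition comes from [4], which obtains exponentially small error away from the decision boundary in any separable metric space. Bounds that hold at all query points at once, as in [1, 2, 10, 19], control all balls together and carry a term of order $d\log n$. We show that about $d^2+\log n$ suffices outside a small set of queries, and that this set can be recognized from the data.

1.1.0.3. Geometric tools. Pruning with an annulus around a pivot is an old idea in proximity search [18, 9]. That most neighbor balls in $\mathbb R^d$ can be localized is suggested by the separator theorem of [14]. Our proof uses farthest-first traversal [7] and a variant of Stone's cone argument [17]. The lower bounds start from the coupon-collector effect behind $\epsilon$-net lower bounds [12]. The additional difficulty is that a selective rule can abstain on any query that looks unusual, so the dangerous queries must be indistinguishable from ordinary ones.

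**2. Preliminaries.** A *rule* maps $n$ i.i.d. draws from $P$ to a classifier $g_n$. It may be randomized and may know the space and all parameters. Closed and open balls are written $B(x,r)$ and $B^\circ(x,r)$. For a set $A$, $\eta_j(A)$ is the $\mu$-average of $\eta_j$ over $A$, $\#_n(A)$ is the number of training points in $A$, and $\hat\eta_j(A)$ is the fraction of those with label $j$. Logarithms are natural. In general metric spaces we assume, as usual, that suprema over balls are measurable.

2.1. *Smoothness.* We call $P$ *$(\alpha,L)$-smooth* if
$$|\eta_j(x)-\eta_j(B(x,r))|\le L\,\mu(B^\circ(x,r))^\alpha\qquad\text{for all }x\in\operatorname{supp}(\mu),\ r>0,\ j\in\mathcal Y.\tag{1}$$
As in [4], the condition is imposed on the support, where all the averages are defined. Our Euclidean lower bounds rely on this convention. The examples for Section 5 have full support. Throughout,
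$$\Lambda=L^{1/\alpha},\qquad\gamma=\tau-\tfrac12,\qquad\Lambda_\tau=(4L/\gamma)^{1/\alpha},$$
and $\Lambda_0$ is a sufficiently large absolute constant.

We call $P$ *pure* if its labels are binary and deterministic, and each support point is the center of an open ball of mass at least $1/\Lambda$ that contains no support point of the other label. A pure distribution satisfies (1), because for each $r$ either the left side is zero or the right side is at least one. On its support it also satisfies the stronger pointwise condition of [13, Definition H.1].

2.2. *Sample complexity of zero error.* A rule *succeeds* on a sample if $\mathcal R_e(g_n)=0$ and $\mathcal R_a^1(g_n)\le\epsilon$. Let $n^*(\mathcal X)$ be the least $n$ for which some rule succeeds with probability at least $1-\delta$ under every $(\alpha,L)$-smooth $P$. This definition does not constrain $\mathcal R_a^2$, which we take up in Section 5.2.

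**3. Zero error in Euclidean space.** In this section we state the main result.

THEOREM 3.1. *Let $\alpha>0$, $\frac12<\tau\le1$, $d\ge1$, $0<\epsilon,\delta\le\frac1{16}$ and $\Lambda\ge\Lambda_0$. Put*
$$H=\log\frac\Lambda\delta+d\,\min\Big\{d+\log\frac1\epsilon,\ \log\Lambda\Big\}.$$
*Then $c\Lambda H\le n^*(\mathbb R^d)\le C\Lambda H$, where $c>0$ is absolute and $C$ depends only on $\alpha$ and $\tau$. The lower bound holds even if the rule is promised that $P$ is pure.*

With $\alpha,\tau,\epsilon,\delta$ held fixed there are three regimes:
$$n^*(\mathbb R^d)\asymp\begin{cases}\Lambda\log\Lambda,&d\le\sqrt{\log\Lambda},\\ \Lambda d^2,&\sqrt{\log\Lambda}\le d\le\log\Lambda,\\ \Lambda d\log\Lambda,&d\ge\log\Lambda.\end{cases}$$

*Proof Outline:* Hide $q$ light atoms on each of about $d/4$ circles. With much fewer than $d\Lambda\log q$ samples, most circles retain an unseen atom. The label of a query can be dictated by one unseen atom on each circle. To stop the rule from abstaining on this query, we place it among ordinary queries that are too numerous to appear in the sample.

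These queries must be farther from each other than from the atoms, and $\mathbb R^d$ has room for $e^{\Theta(d)}$ of them. This allows $\log q$ to be of order $d+\log(1/\epsilon)$, which produces the quadratic term. The details are in Appendix D. The matching rule is described in Section 4.

The $(k,k')$-rule pays the price of the third regime in every dimension.

PROPOSITION 3.2. *Under the assumptions of Theorem 3.1, suppose a $(k,k')$-rule with $k/2<k'\le k$ succeeds with probability at least $1-\delta$ for every pure distribution on $\mathbb R^d$. Then $n\ge c\,d\Lambda\log\Lambda$ for an absolute $c>0$.*

**4. A nearest neighbor rule with an annulus test.** Let $r(x)$ be the distance from $x$ to its $k$th nearest training point, and let $B_x=B(x,r(x))$. For a training point $z$, the annulus
$$A_z(x)=\{y:\ |\rho(z,y)-\rho(z,x)|\le r(x)\}$$
contains $B_x$. Given an integer $T$, we say that $x$ is *cleared* if $r(x)=0$, or if $\#_n(A_z(x))\le T$ for some training point $z$. When $T=n$, every point is cleared.

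> Given: a training set, integers $k,T\le n$, and a voting threshold $\tau'>1/2$.
>
> To predict at $x$:
> 1. **If** $x$ is cleared and $\hat\eta_j(B_x)\ge\tau'$ for some $j$, return $j$.
> 2. **Else** return ?.
>
> Algorithm 1: Nearest neighbor rule with an annulus test

4.1. *Uniform accuracy on cleared points.* The test confines all the balls that vote to polynomially many small parts of the sample. This replaces $d_0\log n$ by $d_0\log T+\log n$, in any metric space.

THEOREM 4.1. *Suppose closed balls have VC dimension at most $d_0$, where $1\le d_0\le T\le n$, and $P$ is $(\alpha,L)$-smooth. Let $0<\delta<1$, put*
$$h=d_0\log(2eT/d_0)+10\log(2n/\delta),$$
*and assume $36h\le k\le n$. With probability at least $1-\delta$, every cleared $x\in\operatorname{supp}(\mu)$ and every label $j$ satisfy*
$$|\hat\eta_j(B_x)-\eta_j(x)|\le\Delta:=12\sqrt{h/k}+L(6k/n)^\alpha.$$

4.2. *Most points are cleared.* In Euclidean space the test rejects little mass. The following statement is deterministic and requires no regularity of $\mu$.

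THEOREM 4.2. *For any $n\ge3$ training points in $\mathbb R^d$, any $1\le k,T\le n$, and any Borel probability measure $\mu$,*
$$\mu(\{x:x\text{ is not cleared}\})\le8\cdot3210^d\,\frac{n\log n}{T}\,\sup_x\mu\big(B^\circ(x,r(x))\big).$$

Thus $T$ of order $e^{O(d)}k\log n/\epsilon$ suffices. Substituting this into $d_0\log T$ gives the term $d(d+\log(1/\epsilon))$ of Theorem 3.1.

**5. Lower bounds in general metric spaces.** We now show that this saving is not available from the VC dimension alone.

5.1. *The cost of zero error.*

THEOREM 5.1. *Let $\alpha>0$, $\frac12<\tau<1$, $d_0\ge6$, $0\le\epsilon\le\frac1{16}$, $0<\delta\le\frac1{16}$ and $\Lambda\ge\Lambda_0/(1-\tau)^2$. There are $c,C>0$, depending only on $\alpha$, such that:*

1. *Every space whose balls have VC dimension at most $d_0$ has $n^*\le C\Lambda_\tau\gamma^{-2}\big(d_0\log\Lambda_\tau+\log(1/\delta)\big)$.*
2. *Some finite space whose balls have VC dimension at most $d_0$ has $n^*\ge c\,\Lambda_\tau\gamma^{-2}d_0\log\Lambda_\tau$.*

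For fixed $\alpha,\tau,\delta$, the sample size in [13, Theorem 3.4] can therefore be improved, in its stated generality, by removing $d_0$ from inside the logarithm and no further.

5.2. *Margin bounds with no type 2 abstention error.* The $\beta$-margin condition with constant $C_0$ requires
$$\mathscr M(\sigma):=\mu(\{x:|\eta_{\ell(x)}(x)-\tau|\le\sigma\})\le C_0\sigma^\beta\qquad\text{for all }\sigma>0.$$

THEOREM 5.2. *Fix $\alpha,\beta>0$, $\frac12<\tau<1$, $\Lambda\ge4/(1-\tau)$ and $C_0\ge(1-\tau)^{-\beta}$. Consider the $(\alpha,L)$-smooth distributions that satisfy this margin condition. For $d_0\ge6$ and $n\ge3d_0$, put*
$$\psi=\Big(\frac{d_0\log(n/d_0)}n\Big)^{\alpha/(2\alpha+1)}.$$
*There are $c,C>0$, independent of $n$ and $d_0$, such that:*

1. *On every space whose balls have VC dimension at most $d_0$, some rule guarantees $\mathcal R_e=\mathcal R_a^2=0$ and $\mathcal R_a^1\le C\psi^\beta$ with probability at least $15/16$.*
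2. *On some finite space of this kind, which depends on $n$, no rule guarantees $\mathcal R_a^2=0$ and $\mathcal R_a^1\le c\psi^\beta$ with probability at least $15/16$.*

**List of Appendices.**

- Appendix A proves Theorem 4.1.
- Appendix B proves Theorem 4.2.
- Appendix C derives the upper bounds in Theorems 3.1, 5.1 and 5.2.
- Appendix D proves the lower bound in Theorem 3.1, and Proposition 3.2.
- Appendix E proves the lower bounds in Theorems 5.1 and 5.2.

## APPENDIX A: UNIFORM ACCURACY ON CLEARED POINTS

We use the relative deviation inequalities of Vapnik and Chervonenkis.

LEMMA A.1 (Theorem 5.1, [3]). *Let $\nu_N$ be the empirical measure of $N$ independent draws from $\nu$. Suppose a class $\mathcal A$ cuts at most $S$ subsets out of any $2N$ points, and $h\ge\log(8S/\delta')$. With probability at least $1-\delta'$, all $A\in\mathcal A$ satisfy*
$$|\nu(A)-\nu_N(A)|\le2\sqrt{\max\{\nu(A),\nu_N(A)\}\,h/N},$$
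*and hence $|\sqrt{N\nu(A)}-\sqrt{N\nu_N(A)}|\le2\sqrt h$.*

PROOF OF THEOREM 4.1. An *envelope* is either a singleton $\{X_i\}$ or a set
$$\{y:\rho(X_i,X_a)<\rho(X_i,y)<\rho(X_i,X_b)\},$$
in which either inequality may be omitted. There are at most $(n+1)^3$ choices of indices. Call an envelope *small* if it is of the singleton type or contains at most $T$ training points.

If $x$ is cleared, then $B_x$ lies in a small envelope. This is clear if $r(x)=0$. Otherwise, widen $A_z(x)$ on each side up to, but excluding, the next training point.

Fix the indices of an envelope $E$ and condition on the at most three observations that define it. Of these, only $X_i$ can lie in $E$. Let $N$ of the remaining $n'\ge n-3$ observations fall in $E$. Given $N$, they are independent draws from $\nu=P(\cdot\mid X\in E)$.

Let $\mathcal A$ consist of the sets $B\times\mathcal Y$ and $B\times\{j\}$, where $B\subseteq E$ is an open or closed ball. On a finite set, a nonempty trace of an open ball is also the trace of a closed ball. So if $N\le T$ or $E$ is a singleton, Sauer's lemma allows
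$$S=2(2n+2)(2eT/d_0)^{d_0}.$$
With $\delta'=\delta/(2(n+1)^3)$ we have $h\ge\log(8S/\delta')$.

Apply Lemma A.1 to the single set $E$ with $n'$ draws, and then to $\mathcal A$ given $N$. By a union bound, with probability at least $1-\delta$ every small envelope with $N\ge1$ satisfies
$$|\sqrt{n'\mu(E)}-\sqrt N|\le2\sqrt h,\qquad|\sqrt{N\nu(A)}-\sqrt{\#_n(A)}|\le3\sqrt h\quad(A\in\mathcal A).\tag{2}$$
The constant $3$ accounts for the observation $X_i$.

Now let $x\in\operatorname{supp}(\mu)$ be cleared, with small envelope $E\supseteq B_x$. Since $N\ge k-1\ge16h$, (2) gives $0<\mu(E)\le9N/(4n')$. The open ball $B^\circ=B^\circ(x,r(x))$ has fewer than $k$ training points, and $3\sqrt h\le\sqrt k/2$. Hence $N\nu(B^\circ\times\mathcal Y)\le9k/4$, and
$$\mu(B^\circ)\le\frac{81k}{16n'}\le\frac{6k}n.$$
By (1), $|\eta_j(B_x)-\eta_j(x)|\le L(6k/n)^\alpha$. This also holds if $r(x)=0$, since $x$ is then an atom.

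Let $m\ge k$ be the number of training points in $B_x$, and $m_j$ the number with label $j$. Put $u=N\nu(B_x\times\mathcal Y)$ and $u_j=N\nu(B_x\times\{j\})$. By (2), $u>0$ and
$$\Big|\sqrt{\tfrac{m_j}m}-\sqrt{\tfrac{u_j}u}\Big|\le\frac{|\sqrt{m_j}-\sqrt{u_j}|+\sqrt{u_j/u}\,|\sqrt u-\sqrt m|}{\sqrt m}\le6\sqrt{h/k}.$$
Both square roots are at most one, so $|\hat\eta_j(B_x)-\eta_j(B_x)|\le12\sqrt{h/k}$. □

## APPENDIX B: MOST POINTS ARE CLEARED

We find a short list of balls such that every uncleared query reaches close to one of them. We then show that little mass can reach any one ball.

LEMMA B.1. *Let $Z$ be a finite subset of a metric space. There is a family of at most $2|Z|$ closed balls centered in $Z$ such that every nonempty $V\subseteq Z$ lies in a member of radius at most $8\operatorname{diam}V$.*

PROOF. List $Z$ as $z_1,z_2,\dots$, each time choosing a point farthest from those already listed. Let $t_j$ be the distance from $z_j$ to its predecessors, with $t_1=\infty$. The sequence $(t_j)$ is nonincreasing. Take all balls $B(z_j,0)$, and the balls $B(z_j,5t_j)$ for $j\ge2$.

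Let $V$ have diameter $s>0$, attained at $y,y'$. Every point of $Z$ is within $s/4$ of the initial segment $\{z_j:t_j>s/4\}$. Choose points of this segment within $s/4$ of $y$ and of $y'$. They are distinct and at most $3s/2$ apart, so the later one, $z_j$, has $s/4<t_j\le3s/2$. Then $V\subseteq B(z_j,5s/4)\subseteq B(z_j,5t_j)$, and $5t_j\le8s$. □

Write $p^*=\sup_x\mu(B^\circ(x,r(x)))$.

LEMMA B.2. *For $z\in\mathbb R^d$ and $\sigma\ge0$, the set*
$$W(z,\sigma)=\{x:\ r(x)>0,\ \ \sigma\le176\,r(x),\ \ |x-z|\le r(x)+2\sigma\}$$
*has mass at most $3210^dp^*$.*

PROOF. A ball of radius $a$ can be covered by at most $(1+2a/b)^d$ balls of radius $b$. Cover $B(z,4\sigma)$ by at most $3201^d$ balls of radius $\sigma/400$. The part of $W$ in one of them lies in $B^\circ(x,r(x))$ for any of its points $x$, because $\sigma/200<r(x)$. It therefore has mass at most $p^*$.

Split the rest of $W$ into at most $9^d$ Borel pieces, within each of which the unit vectors $(x-z)/|x-z|$ differ by at most $1/2$. If $x,x'$ are in one piece and $|x'-z|\le|x-z|$, then
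$$|x-x'|\le|x-z|-\tfrac12|x'-z|<|x-z|-2\sigma\le r(x).$$
So the part of the piece within $B(z,|x-z|)$ lies in $B^\circ(x,r(x))$. The piece is an increasing countable union of such parts, and has mass at most $p^*$. Finally, $3201^d+9^d\le3210^d$. □

PROOF OF THEOREM 4.2. Annuli centered at training points cut out at most $n^3$ nonempty subsets of the sample. Draw $\lceil3(n/T)\log n\rceil$ training points at random. A subset with more than $T$ members is missed with probability less than $n^{-3}$. So some set $Z$ of at most $4(n/T)\log n$ training points meets every such annulus that holds more than $T$ training points.

Apply Lemma B.1 to $Z$. By Lemma B.2, it suffices to show that each uncleared $x$ lies in $W(z,\sigma)$ for some member $B(z,\sigma)$ of the resulting family.

Let $x$ be uncleared and $r=r(x)>0$. Then $A_z(x)$ meets $Z$ for every training point $z$. When $z$ is the nearest training point, $A_z(x)\subseteq B(x,3r)$, so $Z$ meets $B(x,3r)$.

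Put $V=Z\cap B(x,11r)$, and choose a member $B(z,\sigma)\supseteq V$ with $\sigma\le176r$. Since $V$ meets $B(x,3r)$, we have $|x-z|\le3r+\sigma$.

Suppose that $|x-z|>r+2\sigma$. Then $\sigma<2r$ and $|x-z|<5r$, so
$$A_z(x)\subseteq B(z,6r)\subseteq B(x,11r).$$
Any point of $Z$ in $A_z(x)$ is thus in $V$, and within $\sigma$ of $z$. But every point of $A_z(x)$ is at distance at least $|x-z|-r>2\sigma$ from $z$. Hence $A_z(x)$ misses $Z$, a contradiction. It follows that $x\in W(z,\sigma)$. □

## APPENDIX C: UPPER BOUNDS

For the two sample complexity bounds, run Algorithm 1 with $\tau'=(1+\gamma)/2$ and $n=\lceil6\Lambda_\tau\rceil k$. Use Theorem 4.1 with $\delta/2$ in place of $\delta$. Then $L(6k/n)^\alpha\le\gamma/4$, so $\Delta<\gamma/2$ as soon as
$$k\ge2500\,h/\gamma^2.\tag{3}$$
On the event of that theorem, any label $j$ returned at a support point $x$ has $\eta_j(x)>1/2$, so $\mathcal R_e=0$. Every cleared support point with $\eta_{\ell(x)}(x)\ge\tau$ receives a label, so $\mathcal R_a^1$ is at most the uncleared mass.

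**C.1. Theorem 5.1, part 1.** This argument needs only $\frac12<\tau\le1$, $d_0\ge1$ and $\Lambda\ge\Lambda_0$. Take $T=n$, so that every point is cleared, and
$$k=\big\lceil K\gamma^{-2}\big(d_0\log\Lambda_\tau+\log(1/\delta)\big)\big\rceil.$$
Put $v=\gamma^2k/d_0\ge K$. We have $\log n\le d_0\log(en/d_0)$, $n/d_0\le7\Lambda_\tau v/\gamma^2$ and $\log(1/\gamma)\le\alpha\log\Lambda_\tau$. Therefore
$$h\le C_\alpha\big(d_0\log\Lambda_\tau+\log(1/\delta)+d_0\log v\big)\le C_\alpha\gamma^2k\Big(\frac1K+\frac{\log v}v\Big).$$
This gives (3) when $K$ is large in terms of $\alpha$. □

**C.2. The upper bound in Theorem 3.1.** Here $d_0=d+1$, and constants $C,C'$ may depend on $\alpha,\tau$. Section C.1 gives $n^*\le C\Lambda(d\log\Lambda+\log(1/\delta))$. It remains to prove $n^*\le C\Lambda H'$, where
$$H'=\log(\Lambda/\delta)+d\big(d+\log(1/\epsilon)\big).$$

Suppose (3) holds, so that $k\ge\log(2n/\delta)$. Lemma A.1, applied to all open balls, shows that with probability at least $1-\delta/2$ we have $p^*=O(dk/n)$, with an absolute constant. By Theorem 4.2, the uncleared mass is then at most $C_1^dk\log n/T$ for an absolute $C_1\ge1$. Choose
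$$k=\lceil KH'\rceil,\qquad T=\min\{n,\lceil C_1^dk\log n/\epsilon\rceil\}.$$
The uncleared mass is then at most $\epsilon$. It is zero if $T=n$.

We must still check (3). Since $\log n\le C\log\Lambda+\log k\le C'k$, we have $\log T\le C(d+\log(1/\epsilon)+\log k)$. Using $d\log k\le d^2+\log^2k$,
$$h\le C(H'+d\log k)\le C'(H'+\log^2k).$$
These constants do not depend on $K$, so (3) holds for large $K$. □

**C.3. Theorem 5.2, part 1.** Take $T=n$ and $\delta=1/16$, so that $h\asymp d_0\log(n/d_0)$. If $h/n$ exceeds a small constant, then $\psi$ is bounded below and the rule that always abstains suffices.

Otherwise, $k=\lceil h^{1/(2\alpha+1)}n^{2\alpha/(2\alpha+1)}\rceil$ satisfies $36h\le k\le n$ and gives $\Delta\le C\psi$. Use $\tau'=\tau+\Delta$. On the event of Theorem 4.1, $\mathcal R_e=\mathcal R_a^2=0$ and $\mathcal R_a^1\le\mathscr M(2\Delta)\le C_0(2\Delta)^\beta$. □

## APPENDIX D: LOWER BOUNDS IN EUCLIDEAN SPACE

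Put $p=1/\Lambda$. Fix a rule that succeeds with probability at least $1-\delta$ for every pure distribution on $\mathbb R^d$. We use $1-a\ge e^{-2a}$ for $0\le a\le1/2$, and the following fact.

LEMMA D.1. *If $J$ disjoint outcomes each have probability $a<1$, then all of them occur in $n$ independent trials with probability at most $1/(J(1-a)^n)$.*

PROOF. The number of missed outcomes has mean $J(1-a)^n$. Its variance is at most its mean, because $(1-2a)^n\le(1-a)^{2n}$. Apply Chebyshev's inequality. □

**D.1. The dimension-free term.**

LEMMA D.2. *We have $n\ge c\Lambda\log(\Lambda/\delta)$.*

PROOF. We work on a line in $\mathbb R^d$. A *triple* at $u$ consists of atoms at $u-\kappa,u,u+\kappa$, each of mass $p$, with labels $0,1,0$. Given some triples, spread the remaining mass, with label $0$, uniformly over $[0,1]$ minus the intervals $(u-\kappa,u+\kappa)$. Call this part the background.

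If no two atoms coincide, the distribution is pure. Indeed, each atom has mass $p$, and a background point meets an outer atom before it meets a center. We let $\kappa\to0$. Drawing background points from all of $[0,1]$ then changes probabilities by $o(1)$. Let $U$ be an independent uniform point of $[0,1]$.

With no triples, $\Pr[g_n(U)=0]\ge(1-\delta)(1-\epsilon)>3/4$. So $\Pr[g_n(u)=0]>3/4$ for some $u$. Now insert one triple at $u$. The sample misses it with probability $(1-3p)^n$, and the answer $0$ at $u$ is a failure. Hence $\delta\ge\frac34(1-3p)^n$, which gives $n\ge c\Lambda\log(1/\delta)$.

Next, use $J=\lfloor\Lambda/6\rfloor$ triples with independent uniform centers. The background has mass at least $1/2$, so
$$\Pr[g_n(U)=0]\ge(1-\delta)(1-2\epsilon)-o(1)>3/4.$$
Condition on which component produced each observation. If some triple is missed, the center of the first missed triple is uniform and independent of the sample, up to the $o(1)$ change above. It can therefore stand in for $U$, and the answer $0$ there is a failure. Lemma D.1 gives
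$$\Pr[g_n(U)=0]\le\delta+\frac1{J(1-3p)^n}+o(1).$$
Thus $J(1-3p)^n\le2$, which gives $n\ge c\Lambda\log\Lambda$. □

**D.2. The construction.** Let $d\ge4$, $D=\lfloor d/4\rfloor$ and $d'=d-2D-1\ge d/4$. Write $\mathbb R^d=(\mathbb R^2)^D\times\mathbb R\times\mathbb R^{d'}$.

Fix $M=\max\{2,\lfloor e^{d/256}\rfloor\}$ unit vectors in $\mathbb R^{d'}$, called *directions*, with pairwise inner products at most $1/4$. For $M=2$, take opposite vectors. Otherwise, normalized random sign vectors work with positive probability, since by Hoeffding's inequality a pair fails with probability at most $e^{-d/128}$.

Let $\Omega$ be the vertex set of a regular $Q$-gon on the unit circle. Choose $\kappa\in(0,1)$ smaller than every squared distance between distinct vertices. We will let $Q\to\infty$. Put $R^2=2D+16$, and for $\omega\in\Omega^D$ and a direction $v$ put $x(\omega,v)=(\omega,0,Rv)$.

Fix an integer $q$ with $64\le q\le\Lambda/4$. A random *gadget* consists of the following atoms, with all choices independent.

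- **Hidden atoms, label 1.** For $i\le D$ and $j\le q$, choose $\omega_{ij}\in\Omega$ uniformly. The atom $z_{ij}$ has $\omega_{ij}$ in the $i$th plane, $2$ in the middle coordinate, and zeros elsewhere.
- **An anchor, label 0.** This is $a=(0,-\sqrt{3+\kappa},0)$.
- **Ordinary queries, label 0.** Order the directions at random as $v_1,\dots,v_M$. For $l<M$, the $l$th query is $x(\omega^{(l)},v_l)$, with $\omega^{(l)}$ uniform in $\Omega^D$.
- **Traps, label 1.** These are all points $x(\omega,v_M)$ such that $\omega_i\in\{\omega_{i1},\dots,\omega_{iq}\}$ for at least $D/2$ indices $i$.

Take $G=\lfloor\Lambda/(4q)\rfloor\ge\Lambda/(8q)$ independent gadgets, at fixed translations far from one another. Each hidden atom has mass $2p/D$, for a total of at most $1/2$. The ordinary queries share mass $4\epsilon$ equally, and the traps share mass $1/Q$ equally. The anchors share the rest, which is at least $1/8$ for large $Q$. Each anchor thus has mass at least $1/(8G)\ge p$.

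LEMMA D.3. *This distribution is pure with probability $1-o(1)$.*

PROOF. With probability $1-o(1)$, no ordinary query has $\omega^{(l)}_i=\omega_{ij}$ for any $i,j$ in its gadget. Assume this. Within a gadget,
$$|x(\omega,v)-z_{ij}|^2=R^2+D+3+|\omega_i-\omega_{ij}|^2,$$
$$|x(\omega,v)-a|^2=R^2+D+3+\kappa,$$
$$|x(\omega,v)-x(\omega',v')|^2\ge\tfrac32R^2>R^2+D+7\qquad(v\ne v').$$
So an ordinary query is strictly closer to the anchor than to any point of label $1$. A trap is strictly closer to its matching hidden atoms than to any point of label $0$, and these atoms have mass at least $(D/2)(2p/D)=p$.

The hidden atoms of a gadget have total mass at least $p$. They are within distance $2$ of each other, and farther than $2$ from all points of label $0$. The anchor has mass at least $p$ by itself. □

**D.3. Traps look like ordinary queries.**

LEMMA D.4. *If also $q^2\le M/(32\epsilon D)$, then $n>\frac18\Lambda D\log q$.*

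PROOF. Suppose not. Generate the sample by first drawing $n$ *names*. A name specifies a particular anchor, hidden atom or ordinary query by its indices, or else is the word "trap". The probabilities of the names are deterministic, so the names drawn are independent of all positions.

Fix a gadget and one of its ordinary queries, $x$. Let $\mathcal G$ be the event, determined by the names, that all of the following hold:

- no trap is drawn;
- $x$ is not drawn;
- at least $D/2$ planes of this gadget have an undrawn hidden atom.

The first condition fails with probability $o(1)$. The second fails with probability at most
$$\frac{4\epsilon n}{G(M-1)}\le\frac{8\epsilon Dq\log q}M\le\frac14.$$
A given hidden atom is undrawn with probability $(1-2p/D)^n\ge q^{-1/2}$. By Lemma D.1, a plane has no undrawn atom with probability at most $q^{-1/2}$. By Markov's inequality, the third condition fails with probability at most $2q^{-1/2}\le1/4$. Hence $\Pr[\mathcal G^c]\le1/2+o(1)$.

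On $\mathcal G$, define $x^*=x(\omega^*,v_M)$ in this gadget. Here $\omega^*_i=\omega_{ij}$ for the first undrawn $j$ in plane $i$. If there is none, $\omega_i^*$ is a fresh uniform element of $\Omega$. Then $x^*$ is a trap.

Condition on names satisfying $\mathcal G$ and on the sample. The vector $\omega^*$ is uniform on $\Omega^D$, since none of its coordinates was used to generate the sample. Independently, $v_M$ is uniform among the directions not used by the drawn queries of this gadget. The same description applies to the undrawn query $x$. So $x$ and $x^*$ have the same conditional law, and
$$\Pr[g_n(x)=0]\le\Pr[\mathcal G^c]+\Pr[\mathcal G,\ g_n(x^*)=0]\le\tfrac12+\delta+o(1)\le\tfrac9{16}+o(1).$$
Here we used Lemma D.3 and the fact that a trap has positive mass and label $1$.

On the other hand, a successful classifier answers $0$ on at least three quarters of the ordinary queries. The average of $\Pr[g_n(x)=0]$ over these queries is therefore at least $\frac34\cdot\frac{15}{16}-o(1)$. This is a contradiction for large $Q$. □

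PROOF OF THE LOWER BOUND IN THEOREM 3.1. Let $\lambda=\min\{d+\log(1/\epsilon),\log\Lambda\}$. By Lemma D.2, it suffices to show $n\ge c\Lambda d\lambda$. For $d\ge4$, set
$$q=\Big\lfloor\min\Big\{\Lambda/4,\ \sqrt{M/(32\epsilon D)}\Big\}\Big\rfloor.$$
Since $M\ge\frac12e^{d/256}$, there is an absolute $\lambda_0\ge4$ such that $\lambda\ge\lambda_0$ implies $q\ge64$ and $\log q\ge c\lambda$. In that case Lemma D.4 gives the claim.

Take $\Lambda_0\ge e^{\lambda_0}$. In the remaining cases $d<\lambda_0$, so $d\lambda\le\lambda_0\log\Lambda$ and Lemma D.2 already gives the claim. □

PROOF OF PROPOSITION 3.2. Lemma D.2 covers $d<4$, so let $d\ge4$.

Suppose $k>n/2$. Take an atom of mass $1/8$ with label $1$ and an atom of mass $7/8$ with label $0$. With probability at least $1/2$, the light atom is drawn fewer than $n/4<k'$ times. The rule then errs or abstains there, and fails.

Suppose $k\le n/2$ and $n\le\frac18\Lambda D\log q$, where $q=\lfloor\Lambda/8\rfloor$. Use a single gadget with no ordinary queries. Its anchor has mass at least $3/4-1/Q$, so it is drawn at least $n/2$ times with probability at least $1/2-o(1)$.

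As above, with probability at least $3/4-o(1)$, no trap is drawn, $x^*$ is a trap, and $x^*$ matches no drawn hidden atom. When both events occur, the $k$ nearest neighbors of $x^*$ are copies of the anchor, and the rule errs. So it fails with probability at least $1/4-o(1)>\delta$. □

## APPENDIX E: LOWER BOUNDS IN GENERAL METRIC SPACES

**E.1. The space.** Let $D$ be the largest odd integer not exceeding $d_0/6$, so $D\ge d_0/18$. The space has points $a^y_{ij}$, for $i\in[D]$, $j\in[q]$, $y\in\{0,1\}$, and *queries* $s\in[q]^D$. Let $A^y=\{a^y_{ij}\}_{i,j}$.

Distinct points of the same $A^y$ are at distance $2$. A query $s$ is at distance $3$ from each $a^y_{i s_i}$. All other distinct pairs are at distance $4$. This is a metric, since all nonzero distances lie in $[2,4]$.

LEMMA E.1. *Balls in this space have VC dimension less than $6D$.*

PROOF. We count traces on a set of $t=6D$ points. Singletons, $A^0$, $A^1$ and the whole space give at most $t+4$ traces.

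The ball of radius $3$ about $a^y_{ij}$ is $A^y\cup\{s:s_i=j\}$. For fixed $i$ the sets $\{s:s_i=j\}$ are disjoint, so these balls give at most $2D(t+1)$ traces.

Balls of radius $3$ about queries give at most $t$ traces with center in the set. The others give at most $\prod_i(t_i+1)\le7^D$, where $t_i$ counts the points $a^y_{ij}$ of the set with first index $i$. The total is at most $7^D+12D^2+14D+4<2^{6D}$. □

**E.2. The distributions.** Fix $0<w\le1/2$, $b\in(0,1)$, and $\theta_0<\theta_1$ with
$$\min\{\theta_0,1-\theta_1\}\ge\frac{1-\tau}2,\qquad\theta_1-\theta_0\le L(2q)^{-\alpha}.\tag{4}$$
Independently for each cell $(i,j)$, let $\theta_{ij}=\theta_0$ (*low*) with probability $b$, and $\theta_{ij}=\theta_1$ (*high*) otherwise.

The point $a^y_{ij}$ has label $y$. The pair $a^1_{ij},a^0_{ij}$ has mass $(1-w)/(Dq)$, divided in proportions $\theta_{ij}$ and $1-\theta_{ij}$. The queries share mass $w$ equally and have binary labels with
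$$\eta_1(s)=\frac1D\sum_i\theta_{is_i}=\theta_0+(\theta_1-\theta_0)f(s),$$
where $f(s)$ is the fraction of the cells $(i,s_i)$ that are high.

These distributions are $(\alpha,L)$-smooth when $\Lambda\ge4/(1-\tau)$. About a point of $A^y$, balls of radius less than $3$ carry a single label. At larger radii, the open ball contains $A^y$, whose mass is at least $(1-\tau)/4\ge1/\Lambda$. About a query $s$, balls of radius less than $4$ have average exactly $\eta_1(s)$. At larger radii, the average lies in $[\theta_0,\theta_1]$ and the open ball has mass at least $1/(2q)$, so (4) gives (1).

LEMMA E.2. *Put $\chi^2=(\theta_1-\theta_0)^2/(\theta_0(1-\theta_0))$, and suppose $n\chi^2\le\frac12Dq\log q$. Let $F$ be a set of queries chosen from the sample, possibly using independent randomness. Averaging also over $(\theta_{ij})$,*
$$\mathbb E\,\frac{|F|}{q^D}\le\Pr\big[f(s)<\tfrac14\text{ for some }s\in F\big]+\frac4{b\sqrt q}.$$

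PROOF. An observation can be generated as follows. Draw a uniform cell $(i,j)$ and a bit $Y$ of mean $\theta_{ij}$. With probability $1-w$, report $(a^Y_{ij},Y)$. Otherwise report $(s,Y)$, with $s$ uniform subject to $s_i=j$. Let $\mathcal D$ record all the cells, bits and auxiliary randomness, so that $F$ is a function of $\mathcal D$.

Given $\mathcal D$, the cells are independent. Let $\pi_{ij}$ be the posterior probability that $(i,j)$ is low. Then $(1-\pi_{ij})/\pi_{ij}$ is $(1-b)/b$ times the likelihood ratio of high to low. That ratio has mean $1$ if the cell is low, and mean $(1+\chi^2/(Dq))^n\le\sqrt q$ if it is high. Hence
$$\mathbb E\,\frac{1-\pi_{ij}}{\pi_{ij}}\le\frac{\sqrt q}b.\tag{5}$$

Now realize the same joint law in the opposite order. Draw $\mathcal D$, draw independent uniform variables $U_{ij}\in[0,1]$, and declare $(i,j)$ low when $U_{ij}\le\pi_{ij}$. Put $s^*_i=\arg\min_jU_{ij}$. The query $s^*$ is uniform and independent of $\mathcal D$, so $\Pr[s^*\in F]=\mathbb E|F|/q^D$.

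The value of $\min_jU_{ij}$ is independent of its location. Using $(1-\pi)^q\le(1-\pi)/(q\pi)$ and (5),
$$\Pr[(i,s^*_i)\text{ is high}]=\frac1q\sum_j\mathbb E(1-\pi_{ij})^q\le\frac1{b\sqrt q}.$$
By Markov's inequality, $\Pr[f(s^*)\ge1/4]\le4/(b\sqrt q)$, and the lemma follows. □

For each fixed query, Markov's inequality also gives
$$\Pr[f(s)\ge1-2b]\ge\tfrac12.\tag{6}$$

**E.3. Theorem 5.1, part 2.** Choose
$$w=\tfrac12,\quad b=\tfrac{1-\tau}4,\quad\theta_0=\tfrac{1-\gamma}2,\quad\theta_1=\tau+\gamma(1-\tau),\quad q=\big\lfloor\tfrac12(L/(2\gamma))^{1/\alpha}\big\rfloor.$$
Then $\theta_1-\theta_0\le2\gamma$, condition (4) holds, and $\chi^2\le22\gamma^2$. Also $q\ge\lfloor\Lambda/2\rfloor>(16/b)^2$. If $f(s)<1/4$ then $\eta_1(s)<1/2$, and if $f(s)\ge1-2b$ then $\eta_1(s)\ge\tau$.

Suppose a rule succeeds with probability at least $15/16$ under each of these distributions, and let $F=\{s:g_n(s)=1\}$. On success, $F$ contains no query with $f(s)<1/4$, and it omits at most $q^D/8$ of those with $f(s)\ge1-2b$. By (6),
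$$\mathbb E|F|/q^D\ge\tfrac12-\tfrac18-\tfrac1{16}=\tfrac5{16}>\tfrac1{16}+\tfrac4{b\sqrt q}.$$
So the hypothesis of Lemma E.2 fails, and $n>Dq\log q/(44\gamma^2)$. Since $q$ and $\Lambda_\tau$ are within a factor depending only on $\alpha$, the claim follows. □

**E.4. Theorem 5.2, part 2.** Let $\xi=c_2\psi$, and choose
$$w=c_1\xi^\beta,\quad b=\tfrac14,\quad\theta_0=\tau-\xi,\quad\theta_1=\tau+3\xi,\quad q=\big\lfloor\tfrac12(L/(4\xi))^{1/\alpha}\big\rfloor.$$
Here $0<c_1\le1/2$ satisfies $16c_1t^\beta e^{-t/8}\le1$ for all $t\ge1$.

Since $\psi\le1$, a small enough $c_2$ ensures (4), $\theta_0>1/2$, $q>128^2$ and $\log q\ge\log(n/d_0)/(4\alpha+2)$. Moreover,
$$\frac{n\chi^2}q\le Cn\xi^{2+1/\alpha}=Cc_2^{2+1/\alpha}d_0\log(n/d_0),$$
with $C$ independent of $c_2$, $n$ and $d_0$. So the hypothesis of Lemma E.2 holds for small $c_2$.

We check the margin condition. At a query, $\eta_{\ell(s)}(s)-\tau=(4f(s)-1)\xi$. By Hoeffding's inequality, $\Pr[f(s)<1/2]\le e^{-D/8}$. So with probability at least $15/16$ over $(\theta_{ij})$, at most a fraction $16e^{-D/8}$ of the queries have $f(s)<1/2$. On this event:

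- For $\sigma<\xi/D$, we have $\mathscr M(\sigma)=0$, because $D$ is odd and so $|4f(s)-1|\ge1/D$.
- For $\xi/D\le\sigma<\xi$, we have $\mathscr M(\sigma)\le16we^{-D/8}\le(\xi/D)^\beta\le C_0\sigma^\beta$.
- For $\xi\le\sigma<1-\tau$, we have $\mathscr M(\sigma)\le w\le C_0\sigma^\beta$.
- For $\sigma\ge1-\tau$, we have $\mathscr M(\sigma)\le1\le C_0\sigma^\beta$.

Suppose a rule guarantees $\mathcal R_a^2=0$ and $\mathcal R_a^1\le w/8$ with probability at least $15/16$ over the class. Under our random distribution, these bounds then hold with probability at least $7/8$. When they hold, $F=\{s:g_n(s)\ne?\}$ contains no query with $f(s)<1/4$, and it omits at most $q^D/8$ of those with $f(s)\ge1/2$. By (6) and Lemma E.2,
$$\tfrac12-\tfrac18-\tfrac18\le\mathbb E|F|/q^D\le\tfrac18+\tfrac{16}{\sqrt q}<\tfrac14,$$
a contradiction. Since $w/8$ is a constant multiple of $\psi^\beta$, the proof is complete. □
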